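\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{On the Geometry of Markov Graph Models with Application to Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convex support of an exponential random graph model decides when the maximum likelihood estimate exists and what the model does at large parameter values. For large networks this set is understood in the edge-triangle model, but not in the Markov specifications used in applications, which combine triangles with several star counts. We determine it for the four-dimensional model with edges, two-stars, three-stars and triangles, and also when three-stars are replaced by $k$-stars, for any $k$, or by geometrically weighted degrees. Up to complementation, every extreme point comes from disjoint cliques, isolated nodes and at most one pair of equal cliques joined at random. This description fails once both three-stars and four-stars are present. We then apply it to degeneracy. Along almost every ray in the natural parameter space of the four-dimensional model, we identify the typical graph and the limiting entropy. In contrast with the edge-triangle model, there are infinitely many open cones of directions along which the entropy stays of the order of the number of dyads.
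\end{abstract}

\section{Introduction}

This work is motivated by the Markov graph models of \cite{FS}, the exponential random graph (ERG) models whose sufficient statistics are counts of edges, stars and triangles. A standard specification keeps edges, two-stars, three-stars and triangles \citep{RPKL}, and later proposals summarize the higher stars by one geometrically weighted statistic \citep{SPRH}. These models often put nearly all their mass on a few unrealistic graphs, a phenomenon known as degeneracy \citep{Handcock}.

\cite{RFZ} explained degeneracy through the convex support and its normal fan: when the natural parameter diverges along a ray, the model concentrates on the face exposed by that ray. To use this explanation one must know the convex support. They found it by enumeration for the edge-triangle model on 9 nodes, and expected their conclusions to carry over to other models. \cite{YRF} treated the edge-triangle model on large networks. There the convex support is known from a theorem of \cite{Bollobas}, and its extreme points are given by Tur\'an graphs and the complete graph.

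Much less is known when stars and triangles appear together. The planar projections of the set of three-node subgraph densities were determined by \cite{Razborov}, \cite{HLNPS} and \cite{GGHHKV}. \cite{BR} observe that no nontrivial region of subgraph densities in three dimensions had been computed, and find the lower boundary of such regions for cliques. For convex hulls, symmetrization handles certain directions, in which a complete multipartite graph is optimal \citep{ST}; see also \cite{EN}. For the model with edges, two-stars and triangles, \cite{OKBAJ} found disjoint cliques among the extreme graphs on a few nodes, and \cite{CD} obtained two linked cliques along one ray. We know of no earlier determination of the limiting convex support of a model with edges, triangles and even one further star count.

In the first part of the paper we solve this problem for every model with edges, two-stars, triangles and one further degree statistic whose second derivative is monotone. The proof repeatedly deletes the neighborhood of a random node, as in the clustering algorithm of \cite{ACN}. A lemma of \cite{Chase} controls the triangles during this process. The difficulty is that deletion changes the degrees of the remaining nodes, and star parameters may either reward or penalize the change. We overcome it with an exact identity that moves the effect of the change onto the neighborhoods already deleted.

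In the second part we study degeneracy in the model with edges, two-stars, three-stars and triangles. For almost every direction we find all graph limits on the exposed face, and from them the typical graph and the entropy far out along the ray.

The paper proceeds as follows. Section \ref{sec:settings} describes the models, and Section \ref{sec:clustered} introduces the extremal graphs and the deletion process. Section \ref{sec:main} states the main result and its consequences, and Section \ref{sec:comp} comments on computation. Section \ref{sec:app} contains the application to degeneracy. All proofs are in the appendices.

We close this section with notation. A \emph{graphon} is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$, its complement is $1-W$, and its degree function is $d_W(x)=\int W(x,y)\,dy$. Graphons at cut distance $\delta_\square$ zero are identified. They form a compact space in which finite graphs, viewed as step functions, are dense \citep{Lovasz}. The size $|A|$ of a set of nodes is its measure, so in a finite graph it is the fraction of nodes in $A$.

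\section{The Convex Support of Markov Graph Models}

\subsection{Settings}\label{sec:settings}

For a graphon $W$ and a continuous function $f$, put
\[
T(W)=\iiint W(x,y)W(y,z)W(z,x)\,dx\,dy\,dz,\qquad S_f(W)=\int f(d_W(x))\,dx,
\]
and write $S_k$ for $S_f$ when $f(r)=r^k$. These functionals are continuous in the cut distance. The \emph{Markov model of order $K$} has statistics $t=(S_1,\dots,S_K,T)$ and assigns to a graph $G$ on $n$ nodes the probability
\[
Q_{n,\theta}(G)=\exp\big\{n^2(\langle\theta,t(G)\rangle-\psi_n(\theta))\big\},\qquad\theta\in\mathbb{R}^{K+1}.
\]
For each $n$, the statistics $S_1,\dots,S_K$ span the same space as the counts of edges, two-stars, \dots, $K$-stars. As $n\to\infty$ the convex support converges, in Hausdorff distance, to
\[
\PP_K=\mathrm{convhull}\{t(W)\colon W\text{ a graphon}\}.
\]

Two elementary facts will be used throughout. First, $S_2(W)-T(W)$ is a positive multiple of the density of induced paths on three nodes. If it vanishes, adjacency in a graph sampled from $W$ is an exchangeable equivalence relation. By the theorem of \cite{Kingman}, $W$ is then a disjoint union of cliques and isolated nodes. Second, we have the identity of \cite{Goodman},
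\begin{equation}\label{eq:goodman}
T(W)+T(1-W)=1-3S_1(W)+3S_2(W).
\end{equation}
Thus complementation acts on $\PP_K$, for $K\ge2$, as an affine symmetry that reverses the sign of the triangle coefficient. To find the support function of $\PP_K$ it is therefore enough to maximize
\[
\Phi(W)=T(W)-\int\varphi(d_W(x))\,dx
\]
for polynomials $\varphi$ of degree at most $K$. We denote the maximum by $V$, and call a graphon \emph{optimal} if it attains $V$.

\subsection{Clustered Graphons and Random Deletion}\label{sec:clustered}

\begin{definition}
A \emph{clique} of size $r$ is a set of size $r$ on which $W=1$. For $s/2\le a\le s$, a \emph{block} of size $s$ and degree $a$ consists of two cliques of size $s/2$, with $W=(2a-s)/s$ between them. The block is \emph{proper} if $s/2<a<s$; otherwise it is just one or two cliques. A graphon is \emph{clustered} if it is a disjoint union of at most countably many cliques, at most one proper block, and isolated nodes.
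\end{definition}

Cliques together with one such block also appear as extremal configurations in \cite{Lo} and \cite{GGHHKV}. Every node of a block has degree $a$, and the nonzero eigenvalues of the block are among $a$ and $s-a$. Hence a clique of size $r$ and a block contribute to $\Phi$ the amounts
\begin{equation}\label{eq:values}
h(r)=r^3-r\varphi(r),\qquad B_s(a)=a^3+(s-a)^3-s\varphi(a),
\end{equation}
while isolated nodes contribute $-\varphi(0)$ per unit of size.

The set $\mathcal{C}$ of clustered graphons is compact. Indeed, list the cliques by decreasing size and pass to a subsequence along which each size, and the parameters of the block, converge. Any mass lost in the limit becomes isolated.

Now let $G$ be a finite graph with a loop at every node, so that the neighborhood $N(x)$ contains $x$. Let $R_1$ be the set of all nodes. As long as $R_i$ is nonempty, choose $x_i$ uniformly from $R_i$, define the \emph{cluster} $C_i=N(x_i)\cap R_i$, and put $R_{i+1}=R_i\setminus C_i$. Set
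\[
a_j=|C_j|,\qquad c_{ij}=|C_i\cap N(x_j)|\quad(i<j),\qquad d_j=|N(x_j)|.
\]
Then
\begin{equation}\label{eq:outcome}
\sum_ja_j=1,\qquad 0\le c_{ij}\le a_i,\qquad d_j=a_j+\sum_{i<j}c_{ij}.
\end{equation}

\begin{lemma}\label{lem:process}
The deletion process has the following properties.
\begin{enumerate}
\item $T(G)\le\E\sum_ja_j^3$.
\item For $i\ge0$ and any function $f$ on the nodes, which may depend on $x_1,\dots,x_i$,
\[
\E\Big[\sum_{j>i}a_jf(x_j)\,\Big|\,x_1,\dots,x_i\Big]=\int_{R_{i+1}}f .
\]
\item For any function $\chi$ on $[0,1]$, with $\kappa(r,c)=\chi(r)-\chi(r-c)$,
\[
\int\chi(d_G)=\E\sum_ja_j\Big[\chi(a_j)+\sum_{i<j}\kappa(a_i,c_{ij})\Big].
\]
\end{enumerate}
\end{lemma}

Part 1 is the lemma of \cite{Chase} in averaged form; see also \cite{ChaoDong}. Part 3 is the identity announced in the introduction. Its point is that the original degrees do not appear on the right: the cost of an overlap $c_{ij}$ is evaluated at the size $a_i$ of the earlier cluster.

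\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\varphi\in C^2[0,1]$ have a monotone second derivative. Then the maximum of $\Phi$ over all graphons is attained by a clustered graphon.
\end{theorem}

\noindent{\bf Remark}
\begin{enumerate}
\item The function $\varphi$ need not be monotone, convex or concave, and $\varphi''$ may either increase or decrease.
\item In a Markov model of any order $K$, the theorem gives the support function of $\PP_K$ in all directions in which the coefficients of $S_3,\dots,S_K$ have a common sign. The edge, two-star and triangle coefficients are unrestricted.
\end{enumerate}

With a single higher-order statistic, every direction is covered.

\begin{corollary}\label{cor:hull}
Let $f\in C^2[0,1]$ have a monotone second derivative. The convex hull of the values of $(S_1,S_2,S_f,T)$ over all graphons equals the convex hull of its values over clustered graphons and their complements.
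\end{corollary}

The choice $f(r)=r^k$ gives $k$-stars. The choice $f(r)=e^{-\lambda r}$ gives geometrically weighted degrees with decay parameter $\lambda/n$. Projection gives the convex support of every submodel, including the triad model $\PP_2$.

For the model of order three the description becomes simpler. Take an integer $j\ge0$, a number $s\in[0,1]$, with $s=1$ if $j=0$, and $a\in\{0\}\cup[s/2,s]$. Let $W_{j,s,a}$ consist of $j$ cliques of size $u=(1-s)/j$ and one further set of size $s$. This set is a block of degree $a$ if $a>0$, and consists of isolated nodes if $a=0$. With the terms in $u$ omitted when $j=0$,
\begin{equation}\label{eq:points}
S_k(W_{j,s,a})=ju^{k+1}+sa^k,\qquad T(W_{j,s,a})=ju^3+\big(a^3+(s-a)^3\big)1\{a>0\}.
\end{equation}
Call $v\in\mathbb{R}^4$ \emph{generic} if its triangle coefficient $v_4$ is nonzero and $v$ exposes a single point of $\PP_3$. Almost every $v$ is generic, because a support function is differentiable almost everywhere.

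\begin{theorem}\label{thm:three}
The set $\PP_3$ is the closed convex hull of the points (\ref{eq:points}) and their images under complementation. If $v$ is generic and $v_4>0$, exactly one clustered graphon $\Gamma_v$ maximizes $\langle v,t\rangle$, and it has the form $W_{j,s,a}$. If it has a proper block and $j\ge1$, then $u>a$.
\end{theorem}

For generic $v$ with $v_4<0$, we define $\Gamma_v$ by applying the theorem to complements and complementing the result. Order three is the largest order for which such a description holds in all directions.

\begin{proposition}\label{prop:four}
The set $\PP_4$ is strictly larger than the convex hull of the values of $t$ over clustered graphons and their complements.
\end{proposition}

\subsection{Computational Considerations}\label{sec:comp}

Finding the convex support by enumeration requires all $2^{\binom n2}$ graphs. By Theorem \ref{thm:three}, the support function of $\PP_3$ requires only the maximization, for each $j$, of an explicit polynomial in $s$ and $a$. If the statistics of a sequence of observed graphs converge to an interior point of $\PP_3$, they eventually lie in the interior of the convex support, and so the maximum likelihood estimate exists.

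The bounds also hold at every network size, with no error term. Let a simple graph have $n$ nodes, $m$ edges, $\Delta$ triangles and degrees $D_1,\dots,D_n$. Adding a loop at each node gives
\[
\frac{6\Delta+6m+n}{n^3}-\frac1n\sum_{i=1}^n\varphi\Big(\frac{D_i+1}{n}\Big)\le\max_{\Gamma\in\mathcal{C}}\Phi(\Gamma)
\]
for every $\varphi$ as in Theorem \ref{thm:main}.

\section{Application to Degeneracy}\label{sec:app}

Throughout this section we consider the model of order three.

\subsection{A Family of Examples}\label{sec:example}

Each of the three possibilities for the last component of $W_{j,s,a}$ is needed. Fix $k\ge1$ and $\zeta\in(1/(k+1),1/k)$.

\emph{Isolated nodes.} On the face of $\PP_3$ where $S_2=T$ and $\int d_W(d_W-\zeta)^2=0$, all graphons consist of cliques of size $\zeta$ and isolated nodes. The one with $k$ cliques gives an extreme point.

\emph{A clique of another size.} On the face where $S_2=T$ and $T(1-W)=0$, all graphons consist of two cliques, of sizes $\alpha$ and $1-\alpha$. With $y=\alpha(1-\alpha)$ we have $(S_1,S_3)=(1-2y,\,1-4y+2y^2)$. This is an arc of a parabola, so all its points are extreme.

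\emph{A proper block.} There is exactly one clustered graphon $\Gamma^\zeta$ in which all degrees equal $\zeta$. It has $k-1$ cliques of size $\zeta$ and a proper block of size $1-(k-1)\zeta$. For $\zeta=2/5$, it consists of a clique of size $2/5$ and two cliques of size $3/10$ joined with density $1/3$. Corollary \ref{cor:cones} below shows that graphons of this shape are exposed by open cones of directions.

\subsection{Graphs on an Exposed Face}

Theorem \ref{thm:three} gives one graphon at each generically exposed point. To describe the random graph we need all of them.

\begin{theorem}\label{thm:rigid}
Let $v$ be generic with $v_4>0$. If $\Gamma_v$ has no proper block, it is the only maximizer of $\langle v,t\rangle$. Otherwise, let its block have size $s$ and degree $a$. Then the maximizers are exactly the graphons obtained by replacing the block with a graphon on the same set that has constant degree $a$ and whose complement within that set is triangle-free.
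\end{theorem}

\subsection{Degeneracy and the Limiting Entropy}

\cite{RFZ} measure degeneracy by the Shannon entropy $H_n(\theta)$ of $Q_{n,\theta}$. Let $\ent(q)=-q\log q-(1-q)\log(1-q)$ and $\Ent(W)=\iint\ent(W)$. If $\Gamma_v$, or its complement when $v_4<0$, has a proper block of size $s$ and degree $a$, then
\begin{equation}\label{eq:ent}
\Ent(\Gamma_v)=\frac{s^2}{2}\,\ent\Big(\frac{2a-s}{s}\Big)>0.
\end{equation}
Otherwise $\Ent(\Gamma_v)=0$.

\begin{theorem}\label{thm:ray}
Let $v$ be generic, $\theta\in\mathbb{R}^4$ and $\varepsilon>0$. For every sufficiently large $\rho$,
\[
\lim_{n\to\infty}Q_{n,\theta+\rho v}\big\{G\colon\delta_\square(G,\Gamma_v)>\varepsilon\big\}=0
\quad\text{and}\quad
\limsup_{n\to\infty}\left|\frac{H_n(\theta+\rho v)}{\binom n2}-\Ent(\Gamma_v)\right|\le\varepsilon.
\]
\end{theorem}

Thus, far out along almost every ray, a typical graph has essentially at most two distinct degrees. Its limit does not depend on the starting point $\theta$, and all its randomness lies between one pair of groups of nodes.

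\begin{corollary}\label{cor:cones}
For every $k\ge1$ there is a nonempty open cone in $\mathbb{R}^4$ such that, for each generic $v$ in the cone, $\Gamma_v$ consists of $k-1$ equal cliques and one proper block. In particular, the limiting entropy (\ref{eq:ent}) is positive there.
\end{corollary}

In the edge-triangle model the limit is empty, complete or a Tur\'an graphon outside countably many critical directions \citep{YRF}. Entropy of order $n^2$ can therefore persist only along isolated ridges, as in the plots of \cite{RFZ}. Corollary \ref{cor:cones} shows that this feature does not carry over to the model of order three. That model has open cones of directions which produce any prescribed number $k+1\ge2$ of communities and retain entropy of order $n^2$.

\section{Discussion}

We have determined the limiting convex support of Markov graph models with edges, two-stars, triangles and one further degree statistic with monotone second derivative. For the model of order three we have also found the typical graph and the entropy along almost every ray. The results separate two features that coincide in the edge-triangle model: being close to an extreme point of the convex support, and having almost no entropy.

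Two questions remain. Theorem \ref{thm:ray} lets the network grow first and the parameter diverge afterwards, so it does not locate the phase transitions at moderate parameter values. Also, for order four and higher we cover only part of the directions. The example behind Proposition \ref{prop:four} consists of two cliques of unequal sizes joined with constant density. We conjecture that Theorem \ref{thm:main} holds for every continuous $\varphi$ once such blocks are allowed, but we have not proved this.

\section{Appendix A: Proofs}

\begin{proof}[{\bf Proof of Lemma \ref{lem:process}.}]
Write $r_i(y)=|N(y)\cap R_i|$, so that $a_i=r_i(x_i)$.

1. Take four nodes of $R_i$, not necessarily distinct, and join two of the indices $1,\dots,4$ when the corresponding nodes are adjacent. Let $A$ count the indices $l$ such that the other three form a triangle and $l$ is joined to at least one of them. Let $A'$ count the indices joined to all the other three. If $A>0$, the graph on the indices is a triangle with a pendant edge, $K_4$ minus an edge, or $K_4$. In these cases $A=A'=1,2,4$, respectively. So $A\le A'$ always. Integration over $R_i^4$ gives
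\[
\int_{R_i}\big[T(R_i)-T(R_i\setminus N(x))\big]\,dx\le\int_{R_i}r_i(x)^3\,dx,
\]
where $T(R)$ is the measure of the ordered triples of pairwise adjacent nodes of $R$. Divide by $|R_i|$, take expectations and sum over $i$.

2. Let $j>i$. Conditionally on $x_1,\dots,x_{j-1}$, the symmetry of adjacency gives
\[
\E\int_{C_j}f=\frac1{|R_j|}\int_{R_j}r_j(y)f(y)\,dy=\E\,a_jf(x_j).
\]
Sum over $j>i$, and note that these clusters partition $R_{i+1}$.

3. For $i<j$ we have $r_{i+1}(x_j)=r_i(x_j)-c_{ij}$. By telescoping,
\[
\chi(d_j)=\chi(a_j)+\sum_{i<j}\kappa(r_i(x_j),c_{ij}).
\]
Part 2 gives $\int\chi(d_G)=\E\sum_ja_j\chi(d_j)$. So it suffices to show, for each $i$, that
\begin{equation}\label{eq:swap}
\E\sum_{j>i}a_j\big[\kappa(r_i(x_j),c_{ij})-\kappa(a_i,c_{ij})\big]=0.
\end{equation}
Put $c(x,y)=|N(x)\cap N(y)\cap R_i|$, so that $c_{ij}=c(x_i,x_j)$. By part 2, the conditional expectation of the sum in (\ref{eq:swap}) given $x_1,\dots,x_{i-1}$ is
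\[
\frac1{|R_i|}\iint_{x,y\in R_i,\ y\notin N(x)}\big[\kappa(r_i(y),c(x,y))-\kappa(r_i(x),c(x,y))\big]\,dx\,dy .
\]
The domain is symmetric and the integrand is antisymmetric, so the integral is zero.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}.}]
We first describe the shape of $\varphi$ by three points $e\le p\le z$.

\emph{Case A: $\varphi''$ is nondecreasing.} Then $\varphi'$ is convex, so $\{\varphi'<0\}$ is an interval. Let $e$ and $p$ be its endpoints, with $e=p=0$ if it is empty, and put $z=1$. If $0<p<1$, then $\varphi''(p)\ge0$, so $\varphi$ is convex on $[p,1]$.

\emph{Case B: $\varphi''$ is nonincreasing, and we are not in case A.} Then $\{\varphi'>0\}$ is an interval. If $\varphi\ge\varphi(1)$ throughout, the complete graph is the only optimal graphon and we are done. Otherwise let $p$ be the left endpoint of the interval, so that $\varphi(p)=\min\varphi<\varphi(1)$. Let $z$ be the first point after $p$ with $\varphi(z)=\varphi(1)$, and put $e=0$.

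In both cases, $\varphi$ is concave and nondecreasing on $[0,e]$, nonincreasing on $[e,p]$, nondecreasing on $[p,z]$, and at least $\varphi(z)$ on $[z,1]$. Adding a constant, we assume $\varphi(p)=0$. For $r\ge0$ define
\[
\chi(r)=\varphi\big(\min\{\max\{r,p\},z\}\big),\qquad g(r)=\varphi(\min\{r,p\}).
\]
Then $\chi$ is nonnegative and nondecreasing, and $\chi+g\le\varphi$ on $[0,1]$.

Let $G$ be a finite graph with loops. Apply part 1 of Lemma \ref{lem:process}, part 2 with $i=0$ and $f=g(d_G)$, and part 3. This gives
\begin{equation}\label{eq:Y}
\Phi(G)\le\E Y,\qquad Y=\sum_ja_j(a_j^2-\pi_j),\qquad \pi_j=\chi(a_j)+g(d_j)+\sum_{i<j}\kappa(a_i,c_{ij}).
\end{equation}
By Lemma \ref{lem:account} in Appendix B, every outcome satisfies $Y\le\max_{\mathcal{C}}\Phi$. Hence $\Phi(G)\le\max_{\mathcal{C}}\Phi$. Graphs with loops are dense among graphons and $\Phi$ is continuous, so the theorem follows.
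\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:hull}.}]
Both sets are compact and convex, so it is enough to compare their support functions. For a positive triangle coefficient, apply Theorem \ref{thm:main}. For a negative one, use (\ref{eq:goodman}) and apply the theorem to the complement, noting that $r\mapsto f(1-r)$ also has a monotone second derivative. The remaining directions follow by continuity.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:three}.}]
Let $v$ be generic with $v_4=1$. Then $\langle v,t\rangle=\Phi$ for a polynomial $\varphi$ of degree at most three with $\varphi(0)=0$. So $h$ has degree at most four, $h(0)=h'(0)=0$, and isolated nodes contribute nothing. Put
\[
I=\{r\in(0,1]\colon h''(r)\le0<h(r)\}.
\]
As $h''$ is at most quadratic, the set $\{h''\le0\}\cap[0,1]$ has at most one component that does not contain $0$. On a component containing $0$ we have $h\le0$. Hence $I$ is empty or an interval, and $h$ is strictly concave on it.

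Let $\Gamma$ be an optimal clustered graphon, which exists by Theorem \ref{thm:main}. Each of its cliques has $h(r)>0$. Otherwise, deleting the edges of that clique would give an optimal graphon with a different $S_1$, contrary to genericity.

Call the following parts of $\Gamma$ \emph{loose}: a clique whose size is not in $I$, a proper block, and the set of isolated nodes if it has positive size. Regard the contribution of a loose part as a function of its size, holding the degree fixed in the case of a block. The second derivative is $h''(r)>0$, $6(s-a)>0$ and $0$, respectively. If there were two loose parts, moving a little mass between them in one of the two directions would increase $\Phi$. So there is at most one. The cliques with sizes in $I$ are equal, by strict concavity. Therefore $\Gamma=W_{j,s,a}$ for some $j,s,a$.

Suppose the block is proper, and put $b=s-a$. The conditions $B_s'(a)=0$ and $B_s''(a)\le0$ read
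\begin{equation}\label{eq:stat}
\varphi'(a)=3(a-b)>0,\qquad\varphi''(a)\ge6 .
\end{equation}
Thus $h''(a)=6a-2\varphi'(a)-a\varphi''(a)<0$. Comparison with isolated nodes gives $B_s(a)\ge0$, so $\varphi(a)\le(a^3+b^3)/s<a^2$ and $h(a)>0$. Hence $a\in I$. If $j\ge1$, moving mass between a clique and the block gives
\[
h'(u)=3b^2-\varphi(a)<3ab-\varphi(a)=h'(a).
\]
Since $h'$ is decreasing on $I$, we get $u>a$.

We turn to uniqueness. Two optimal clustered graphons have the same value of $t$, and each has at most two distinct degrees. Two probability measures with at most two atoms each and the same first three moments coincide. So the two graphons have the same degree distribution. If $S_2=T$, neither has a proper block, and this distribution determines the graphon. If $S_2>T$, both have one. Its nodes are those of smallest degree, so again the graphon is determined.

Directions with $v_4<0$ follow by complementation. The two compact convex sets in the first statement thus have the same support function in almost every direction, and so they are equal.
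\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:four}.}]
Consider the face of $\PP_4$ on which the nonnegative affine functionals $T(1-W)$ and $\int(d_W-1/3)^2(d_W-3/4)^2$ both vanish. A clustered graphon with triangle-free complement is either a single block or a union of at most two cliques. The only one whose degrees lie in $\{1/3,3/4\}$ is the block of degree $3/4$. The complement of a clustered graphon has $T(1-W)=0$ only if it is complete, and the complete graph is not on the face. So the hull in the statement meets the face in a single point, which has $S_1=3/4$.

Now join two cliques of sizes $3/11$ and $8/11$ with density $1/12$. The degrees are $1/3$ and $3/4$, and the complement is bipartite. This graphon lies on the face and has $S_1<3/4$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:rigid}.}]
Take $v_4=1$, write $\Gamma=\Gamma_v=W_{j,s,a}$, and let $W$ be optimal, so that $t(W)=t(\Gamma)$. If $\Gamma$ has no proper block, then $S_2(W)=T(W)$. So $W$ is clustered, and $W=\Gamma$ by Theorem \ref{thm:three}.

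Assume from now on that the block is proper, and put $b=s-a$. By compactness and uniqueness, any sequence of clustered graphons along which $\Phi\to V$ converges to $\Gamma$, and its clique sizes and block parameters converge to those of $\Gamma$.

\emph{Degrees.} Let $\eta(r)=\pm r^k$. For small $\varepsilon>0$, the function $\varphi+\varepsilon\eta$ has a monotone second derivative, both when the constant $\varphi'''$ is nonzero and when it is zero. So some clustered $\Gamma_\varepsilon$ maximizes $\Phi-\varepsilon S_\eta$. Since $\Phi(\Gamma_\varepsilon)\le V=\Phi(W)$, we have $S_\eta(\Gamma_\varepsilon)\le S_\eta(W)$. Also $\Phi(\Gamma_\varepsilon)\ge V-2\varepsilon$, so $\Gamma_\varepsilon\to\Gamma$. Hence $S_\eta(\Gamma)\le S_\eta(W)$ for both signs and all $k$. The two degree distributions therefore agree. That is, $W$ has degree $u$ on a set $U$ of size $1-s$, and degree $a$ on its complement $U^c$.

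\emph{No edges between $U$ and $U^c$.} We may assume $j\ge1$. Let $p$ be as in the proof of Theorem \ref{thm:main}. By (\ref{eq:stat}) and the shape of $\varphi$ we have $p<a<u$.

Take graphs with loops $G_n$ that converge to $W$ in cut norm. Their degree functions converge in $L^1$. So the sets $U_n=\{d_{G_n}>(a+u)/2\}$ converge in measure to $U$. Run the deletion process on $G_n$. Let $Y_n$ be as in (\ref{eq:Y}), and let $\Gamma_n$ be the clustered graphon given by Lemma \ref{lem:account}. Then
\[
Y_n\le\Phi(\Gamma_n)\le V,\qquad\E Y_n\ge\Phi(G_n)\to V,
\]
so $\Phi(\Gamma_n)\to V$ in probability. With probability tending to one, $\Gamma_n$ therefore has a proper block and $j$ cliques of size $u+o(1)$. By the last assertion of Lemma \ref{lem:account}, there are then $j$ clusters of size at least $u-o(1)$. The nodes $x_i$ that generate them lie in $U_n$. Consequently
\[
Z_n=\sum_ia_i1\{x_i\in U_n\}\ge|U_n|-o_P(1).
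\]
On the event $x_1\notin U_n$, part 2 of Lemma \ref{lem:process} gives $\E[Z_n\mid x_1]=|U_n|-|U_n\cap N(x_1)|$. Since $Z_n$ is bounded,
\[
\iint_{U_n^c\times U_n}G_n=\E\big[1\{x_1\notin U_n\}\,(|U_n|-Z_n)\big]\le o(1).
\]
In the limit, $W=0$ almost everywhere on $U^c\times U$.

\emph{The two parts.} The set $U$ contributes at most $|U|u^2=ju^3$ to $T(W)$, with equality only if it is a union of cliques, necessarily of size $u$. By (\ref{eq:goodman}) applied on $U^c$, that set contributes $a^3+b^3$ minus the triangle density of the complement within $U^c$. Since $T(W)=ju^3+a^3+b^3$, the graphon $W$ has the stated form. The same computation shows that every graphon of that form has $t(W)=t(\Gamma)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:ray}.}]
By complementation we may assume $v_4>0$. Write $\Gamma=\Gamma_v$.

We first show that $\Gamma$ is the only graphon of largest entropy among the maximizers of $\langle v,t\rangle$. By Theorem \ref{thm:rigid}, only the case of a proper block needs an argument. Within the set of size $s$, the complement of a maximizer is triangle-free and has integral $sb$, where $b=s-a$. By Mantel's theorem its support has measure $\sigma\le s^2/2$, with equality only for the balanced complete bipartite graphon. By Jensen's inequality the entropy is at most $\sigma\,\ent(sb/\sigma)$, which is strictly increasing in $\sigma$. The maximum therefore requires a balanced bipartite support with constant density $2b/s$, and this gives $\Gamma$.

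We now use Theorems 3.1 and 3.2 of \cite{CD}. For fixed $\theta'$, they state that
\[
\psi_n(\theta')\to\max_W\big\{\langle\theta',t(W)\rangle+\tfrac12\Ent(W)\big\},
\]
and that under $Q_{n,\theta'}$ the cut distance from $G$ to the set of maximizers tends to zero in probability. Since $H_n(\theta')=n^2(\psi_n(\theta')-\E\langle\theta',t(G)\rangle)$, every limit point of $H_n(\theta')/\binom n2$ lies in the closed convex hull of the values of $\Ent$ on that set.

Let $W_\rho$ be any maximizer for $\theta'=\theta+\rho v$. Comparison with $\Gamma$ gives
\[
0\le\rho\,\langle v,t(\Gamma)-t(W_\rho)\rangle\le\langle\theta,t(W_\rho)-t(\Gamma)\rangle+\tfrac12\big(\Ent(W_\rho)-\Ent(\Gamma)\big).
\]
The right side is bounded and $v$ is generic, so $t(W_\rho)\to t(\Gamma)$ as $\rho\to\infty$. The same inequality then gives $\liminf\Ent(W_\rho)\ge\Ent(\Gamma)$. The functional $\Ent$ is upper semicontinuous in the cut distance \citep{CV}. So every limit point of $W_\rho$ maximizes $\langle v,t\rangle$ and has entropy at least $\Ent(\Gamma)$. It follows that $W_\rho\to\Gamma$ and $\Ent(W_\rho)\to\Ent(\Gamma)$. This holds for every choice of the maximizers $W_\rho$, which proves both claims.
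\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:cones}.}]
Take $\zeta$ and $\Gamma^\zeta$ as in Section \ref{sec:example}. Let $v(\lambda)$ be the direction of the functional
\[
T-S_2-\lambda\int(d_W-\zeta)^2 .
\]
Since $-1\le T-S_2\le0$, comparison with $\Gamma^\zeta$ shows that every maximizer has $\int(d_W-\zeta)^2\le1/\lambda$. By compactness, the clustered maximizers converge to $\Gamma^\zeta$ as $\lambda\to\infty$.

Fix a small open neighborhood of $\Gamma^\zeta$ and a value of $\lambda$ for which all clustered maximizers lie in it. By compactness again, the same holds for all $v$ in an open cone around $v(\lambda)$. For generic $v$ in this cone, $\Gamma_v=W_{j,s,a}$ has a proper block with $s$ close to $1-(k-1)\zeta$ and $a$ close to $\zeta$. Its cliques have size $u>a$, and its degree distribution is close to the point mass at $\zeta$. Hence $j=k-1$.
\end{proof}

\section{Appendix B}

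This appendix bounds each outcome of the deletion process. We keep the notation $e,p,z,\chi,g,\kappa$, the normalization $\varphi(p)=0$, and the cases A and B from the proof of Theorem \ref{thm:main}. Note that $\kappa\ge0$, and that $\kappa(r,c)$ is nondecreasing in $c$.

For $p>0$ and $\tau\ge p$, write $\tau=qp+\omega$ with $q$ an integer and $0\le\omega<p$. Then $q-1$ cliques of size $p$, together with a block of size $p+\omega$ and degree $p$, fill a set of size $\tau$ and contribute $qp^3+\omega^3$ to $\Phi$. We call this the \emph{regular filling} of the set. For $p=0$, the regular filling consists of isolated nodes and contributes $0$.

\begin{lemma}\label{lem:account}
Let $a_j>0$, $c_{ij}$ and $d_j$ be finitely many numbers satisfying (\ref{eq:outcome}), and define $Y$ by (\ref{eq:Y}). Then $Y\le\Phi(\Gamma)$ for some clustered graphon $\Gamma$. Moreover, if $\Gamma$ has a proper block, its cliques of size greater than $p$ can be assigned to distinct indices $j$ so that each has size at most its $a_j$.
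\end{lemma}

\begin{proof}
\emph{Step 1: a cluster larger than $z$.} Suppose $m=\max_ja_j>z$. This occurs only in case B, where $g\ge0$. Then all $\pi_j\ge0$, and the largest cluster has $\pi_j\ge\varphi(1)$. So
\[
Y\le m^2-m\varphi(1)\le m(1-\varphi(1))\le\max\{1-\varphi(1),0\}.
\]
Take for $\Gamma$ the complete graph or the regular filling of $[0,1]$.

From now on, all $a_j\le z$. Call a cluster \emph{large} if $a_j\ge p$ and \emph{small} otherwise, and let $\tau$ be the total size of the small clusters. A large cluster has $g(d_j)=0$ and $\pi_j\ge\varphi(a_j)$, so it contributes at most $h(a_j)$ to $Y$. We turn it into a clique of $\Gamma$, except where stated below. If $\tau=0$ we are done. So assume $\tau>0$, and hence $p>0$. Since $\chi$ vanishes on $[0,p]$, a small cluster has
\begin{equation}\label{eq:small}
\pi_j=g(d_j)+\sum_{i<j,\ i\text{ large}}\kappa(a_i,c_{ij}).
\end{equation}

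\emph{Step 2: the case $\tau>p$.} Consider a small cluster. If $d_j\ge e$, then $g(d_j)\ge0$. If $d_j<e$, then $g(d_j)\ge\varphi(a_j)$. In either case $a_j^2-\pi_j\le w(a_j)$, where
\[
w(r)=\max\big\{-\varphi(0),\ r^2-\min\{\varphi(r),0\}\big\},\qquad 0\le r\le p.
\]
The function $\min\{\varphi,0\}$ is concave on $[0,p]$, because it is concave and nondecreasing on $[0,e]$ and zero on $[e,p]$. So $w$ is convex. Also $w\ge w(0)\ge0$, so $w$ is nondecreasing and $rw(r)$ is convex. Write $\tau=qp+\omega$ as above. By convexity, the small clusters contribute at most
\[
qp\,w(p)+\omega\,w(\omega),\qquad\text{where }w(p)=\max\{-\varphi(0),p^2\}.
\]
If $-\varphi(0)\ge p^2$, then $w$ is constant and isolated nodes attain this bound. Otherwise $p\,w(p)=p^3=h(p)$, and $\omega\,w(\omega)$ is one of $-\omega\varphi(0)$, $h(\omega)$ and $\omega^3$. In the first two cases use $q$ cliques of size $p$ and make the rest isolated or a clique. In the third case use the regular filling.

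\emph{Step 3: the case $\tau\le p$; merging the small clusters.} Choose the small cluster $j$ for which $a_j^2-\pi_j$ is largest. The small clusters contribute at most $\tau(a_j^2-\pi_j)$ in total. Put
\[
r=a_j+\sum_{i<j,\ i\text{ small}}c_{ij},\qquad\text{so that}\quad a_j\le r\le\min\{\tau,d_j\}.
\]

Suppose first that $d_j<e$, which occurs only in case A. Then $a_j^2-\pi_j\le r^2-\varphi(r)$. The derivative $2r-\varphi'(r)$ is concave and is positive at $p$, so on $[0,p]$ it can change sign only from negative to positive. Hence $r^2-\varphi(r)\le\max\{-\varphi(0),\,\tau^2-\varphi(\tau)\}$. Isolated nodes or one clique of size $\tau$ attain this bound.

Suppose now that $d_j\ge e$. Denote the sizes of the large clusters by $m_i$, and put $c_i=c_{ij}$ for $i<j$ and $c_i=0$ for $i>j$. Then $d_j\le\tau+\sum_ic_i$. Since $g$ is nonincreasing on $[e,\infty)$, (\ref{eq:small}) gives
\[
\pi_j\ge g\Big(\tau+\sum_ic_i\Big)+\sum_i\kappa(m_i,c_i).
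\]
If $\tau+\sum_ic_i>p$, decrease the $c_i$ until equality holds. This does not increase the right side. We arrive at
\begin{equation}\label{eq:Theta}
Y\le\Theta=\sum_ih(m_i)+\tau^3-\tau\Big[\varphi(d)+\sum_i\kappa(m_i,c_i)\Big],\qquad d=\tau+\sum_ic_i\in[e,p].
\end{equation}
In particular $\varphi(d)\ge0$. Call $i$ \emph{active} if $c_i>0$. There are two situations in which we can finish at once.
\begin{itemize}
\item[(a)] No index is active. Then $d=\tau$, and $\Theta$ is the value of a union of cliques.
\item[(b)] Some active $i$ has $m_i-c_i\le p$. Then $\kappa(m_i,c_i)=\varphi(m_i)$, so the bracket in (\ref{eq:Theta}) is at least $\varphi(m_i)$. Since $\tau\le p\le m_i$, we can replace the clique $m_i$ and the small clusters by a block of size $m_i+\tau$ and degree $m_i$. By (\ref{eq:values}), the resulting graphon has value at least $\Theta$.
\end{itemize}
Otherwise every active $i$ has $y_i=m_i-c_i>p$ and $\kappa(m_i,c_i)=\varphi(m_i)-\varphi(y_i)$.

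\emph{Step 4: a further reduction in case B.} Let $\beta=\sup\{r\colon\varphi''(r)\ge6\}$, with $\beta=0$ if the set is empty. Suppose that an active index has $m_i>\beta$. Use the expression $\varphi(m_i)-\varphi(y_i)$ in (\ref{eq:Theta}), and vary $m_i$ and $\tau$ while keeping $s=m_i+\tau$, $y_i$ and the other large clusters fixed. Then $d$ does not change, and
\[
\Theta=B_s(m_i)+\text{an affine function of }m_i .
\]
Since $B_s''=s(6-\varphi'')$, this is convex for $m_i\in[\max\{y_i,\beta\},s]$. So $\Theta$ is bounded by its value at one of the endpoints. At $m_i=s$ we have $\tau=0$, so $\Theta$ is the value of a union of cliques and we are done. At the other endpoint $m_i$ has decreased, we still have $\tau\le d\le p$, and either $i$ is no longer active or $m_i=\beta$. After finitely many such moves, we are either done or all active indices have $m_i\le\beta$.

\emph{Step 5: reduction to one active index.} In both cases A and B, the function $\chi$ is now convex up to the largest active $m_i$. Let $m$ be the smallest active $m_i$, and put $c=\sum_ic_i\le p\le m$. By convexity, $\kappa(m_i,c_i)\ge\kappa(m,c_i)$ for active $i$. The function $\kappa(m,\cdot)$ is concave and vanishes at $0$, so it is subadditive. Therefore $\sum_i\kappa(m_i,c_i)\ge\kappa(m,c)$, and we may assume that there is only one active index, with size $m$ and overlap $c$.

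If $m-c\le p$, use (b). Otherwise put $y=m-c$ and $s=m+\tau=y+d$, so that
\[
\tau\le d\le p<y\le m,\qquad y>s/2 .
\]
The active clique and the small clusters together contribute to $\Theta$ the amount
\[
\Omega=B_s(m)+\tau\big(\varphi(y)-\varphi(d)\big).
\]
It remains to bound $\Omega$ by the value of a block, or of two cliques, of total size $s$.

\emph{Step 6: the last pair.} In case A, the function $D(r)=\varphi(r)-\varphi(s-r)$ is convex on $[s/2,s]$ and vanishes at $s/2$. Hence $\varphi(y)-\varphi(d)=D(y)\le\max\{0,D(m)\}$, which gives
\[
\Omega\le\max\{B_s(m),\ h(m)+h(\tau)\}.
\]

In case B we have $m\le\beta$, so the function $B_s$ defined by (\ref{eq:values}) is concave on $[0,m]$. As $d=s-y$,
\[
\Omega=B_s(m)+\frac\tau s\big(B_s(d)-B_s(y)\big).
\]
If $B_s(d)\le B_s(y)$, then $\Omega\le B_s(m)$. Otherwise, concavity and $d<y\le m$ give $B_s(m)\le B_s(y)$. Then
\[
\Omega\le\frac msB_s(m)+\frac\tau sB_s(d)\le B_s(\bar a),\qquad\bar a=\frac{m^2+\tau d}{s}.
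\]
Since $\tau\le d\le m$, we have $s/2\le(m^2+\tau^2)/s\le\bar a\le m$. So a block of size $s$ and degree $\bar a$ exists.

Each construction above uses at most one block. When it uses a proper one, every clique of size greater than $p$ comes from its own large cluster, which was either left unchanged or decreased in Step 4. This proves the last assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ailon et al.(2008)]{ACN}
Ailon, N., Charikar, M. and Newman, A. (2008). Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM}, 55(5).

\bibitem[Blekherman and Raymond(2026)]{BR}
Blekherman, G. and Raymond, A. (2026). The lower boundary of the $\{K_2,K_p,K_q\}$-profile. arXiv:2611.16140.

\bibitem[Bollob\'as(1976)]{Bollobas}
Bollob\'as, B. (1976). On complete subgraphs of different orders. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 79, 19--24.

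\bibitem[Chao and Dong(2022)]{ChaoDong}
Chao, T.-W. and Dong, Z. (2022). A simple proof of the Gan--Loh--Sudakov conjecture. \emph{Electronic Journal of Combinatorics}, 29.

\bibitem[Chase(2020)]{Chase}
Chase, Z. (2020). The maximum number of triangles in a graph of given maximum degree. \emph{Advances in Combinatorics}. arXiv:1912.01600.

\bibitem[Chatterjee and Diaconis(2013)]{CD}
Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. \emph{Annals of Statistics}, 41, 2428--2461.

\bibitem[Chatterjee and Varadhan(2011)]{CV}
Chatterjee, S. and Varadhan, S.~R.~S. (2011). The large deviation principle for the Erd\H{o}s--R\'enyi random graph. \emph{European Journal of Combinatorics}, 32, 1000--1017.

\bibitem[Engstr\"om and Nor\'en(2010)]{EN}
Engstr\"om, A. and Nor\'en, P. (2010). Polytopes from subgraph statistics. arXiv:1011.3552.

\bibitem[Frank and Strauss(1986)]{FS}
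Frank, O. and Strauss, D. (1986). Markov graphs. \emph{Journal of the American Statistical Association}, 81, 832--842.

\bibitem[Glebov et al.(2016)]{GGHHKV}
Glebov, R., Grzesik, A., Hu, P., Hubai, T., Kr\'al', D. and Volec, J. (2016). Densities of 3-vertex graphs. arXiv:1610.02446.

\bibitem[Goodman(1959)]{Goodman}
Goodman, A.~W. (1959). On sets of acquaintances and strangers at any party. \emph{American Mathematical Monthly}, 66, 778--783.

\bibitem[Handcock(2003)]{Handcock}
Handcock, M.~S. (2003). Assessing degeneracy in statistical models of social networks. Working Paper 39, Center for Statistics and the Social Sciences, University of Washington.

\bibitem[Huang et al.(2014)]{HLNPS}
Huang, H., Linial, N., Naves, H., Peled, Y. and Sudakov, B. (2014). On the 3-local profiles of graphs. \emph{Journal of Graph Theory}, 76, 236--248.

\bibitem[Kingman(1978)]{Kingman}
Kingman, J.~F.~C. (1978). The representation of partition structures. \emph{Journal of the London Mathematical Society}, 18, 374--380.

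\bibitem[Lo(2012)]{Lo}
Lo, A. (2012). Cliques in graphs with bounded minimum degree. \emph{Combinatorics, Probability and Computing}, 21, 457--482.

\bibitem[Lov\'asz(2012)]{Lovasz}
Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.

\bibitem[Olbrich et al.(2010)]{OKBAJ}
Olbrich, E., Kahle, T., Bertschinger, N., Ay, N. and Jost, J. (2010). Quantifying structure in networks. \emph{European Physical Journal B}, 77, 239--247.

\bibitem[Razborov(2008)]{Razborov}
Razborov, A.~A. (2008). On the minimal density of triangles in graphs. \emph{Combinatorics, Probability and Computing}, 17, 603--618.

\bibitem[Rinaldo et al.(2009)]{RFZ}
Rinaldo, A., Fienberg, S.~E. and Zhou, Y. (2009). On the geometry of discrete exponential families with application to exponential random graph models. \emph{Electronic Journal of Statistics}, 3, 446--484.

\bibitem[Robins et al.(2007)]{RPKL}
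Robins, G., Pattison, P., Kalish, Y. and Lusher, D. (2007). An introduction to exponential random graph ($p^*$) models for social networks. \emph{Social Networks}, 29, 173--191.

\bibitem[Schelp and Thomason(1998)]{ST}
Schelp, R.~H. and Thomason, A. (1998). A remark on the number of complete and empty subgraphs. \emph{Combinatorics, Probability and Computing}, 7, 217--219.

\bibitem[Snijders et al.(2006)]{SPRH}
Snijders, T.~A.~B., Pattison, P.~E., Robins, G.~L. and Handcock, M.~S. (2006). New specifications for exponential random graph models. \emph{Sociological Methodology}, 36, 99--153.

\bibitem[Yin et al.(2016)]{YRF}
Yin, M., Rinaldo, A. and Fadnavis, S. (2016). Asymptotic quantization of exponential random graphs. \emph{Annals of Applied Probability}, 26, 3251--3285.

\end{thebibliography}

\end{document}
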